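\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cb}{\bm{c}}
\newcommand{\Hb}{\bm{H}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Stochastic direct search on arbitrary closed feasible sets with expected complexity and a matching lower bound}
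\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:} StoDARS, the random subspace direct search of Dzahini and Wild for noisy objectives, reaches a gradient of norm at most $\epsilon$ after $O(n\epsilon^{-2})$ function estimates in expectation, provided that the problem is unconstrained. This work extends that bound to every known closed feasible set, convex or not, when the objective can be sampled only at feasible points. The proposed method uses one trial point per iteration and requires no more accuracy from its estimates than StoDARS, up to a constant. Its complexity bound does not depend on the set. With noise variance $\sigma^2$, gradient Lipschitz constant $L$, and initial gap $\Delta$, the resulting number of samples is $O(n^3\sigma^2L^3\Delta\epsilon^{-6})$ for $\sigma\geq\epsilon^2/(nL)$. A lower bound of the same order, with no logarithmic loss, is then proved for all randomized algorithms whenever $L\Delta/\epsilon^2$ lies between a constant and an arbitrary fixed power of $n$. The sample complexity under general unrelaxable constraints is therefore cubic in the dimension, whereas a quadratic dependence is achievable without constraints.

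\medskip
\noindent{\bf Mathematics Subject Classification} 90C15 $\cdot$ 90C30 $\cdot$ 90C56 $\cdot$ 90C60

\section{Introduction}

A simulator or an experiment often returns nothing meaningful outside its admissible region. Such constraints are called \emph{unrelaxable}. They restrict both the solutions that a derivative-free method may return and the information that it may collect. This work considers the problem
\begin{equation}\label{prob}
\min_{\x\in\X}f(\x),\qquad\text{with}\quad f(\x)=\E_\xi[f_\xi(\x)],
\end{equation}
where $\X\subseteq\R^n$ is a known nonempty closed set, $f$ is smooth and possibly nonconvex, and independent noisy values $f_\xi(\x)$ are available only for $\x\in\X$.

Building on stochastic directional direct search~\cite{Dz22} and on direct search in reduced spaces~\cite{RR23}, Dzahini and Wild~\cite{DW} introduced StoDARS for Problem~\eqref{prob}. Their asymptotic results allow a general feasible region, but their expected complexity result~\cite[Theorem~5.2]{DW} requires $\X=\R^n$. For fixed algorithmic parameters, it bounds by $O(n\epsilon^{-2})$ the expected number of iterations needed to reach $\norm{\nabla f}\leq\epsilon$. The stepsize $\delta$ is then of order $\epsilon/\sqrt n$ and an estimate averages $O(\delta^{-4})$ samples, which amounts to order $n^3\epsilon^{-6}$ samples; see also the survey~\cite{survey}.

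Better sample bounds are known without constraints. Sequential tests reduce the cost of the acceptance step~\cite{DRV}, subspace trust-region methods exploit common random numbers when these are available~\cite{SCD}, and randomized finite differences need only $O(n^2\epsilon^{-6})$ independent samples~\cite{ACPT,YC}. With constraints, the published complexity bounds that we know of rely on some structure of the set. For exact function values they cover bounds and linear constraints~\cite{BCLL,GRVZ} and convex sets~\cite{HR}, with $O(n^2\epsilon^{-2})$ evaluations in~\cite{BCLL} and $O(n^3\epsilon^{-2})$ in~\cite{HR}. Noisy feasible direct search is analyzed for linearly constrained allocation problems in~\cite{ACG}, while the guarantees of~\cite{DKL,DW} for general constraints are asymptotic.

The first contribution of this work is StoDEM, a stochastic direct search with ellipsoidal memory, which attains the expected bound $O(n\epsilon^{-2})$ on every closed set (Theorem~\ref{thm:upper}). A linear model fitted to feasible points within distance $\delta$ may err by $\sqrt nL\delta^2$, which limits steps to a length of order $\epsilon/(\sqrt nL)$. Refitting the model at each step would cost $n^{3/2}\epsilon^{-2}$ estimates in total. StoDEM instead keeps its model and repairs it with $O(\sqrt n)$ estimates per step on average.

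The second and main contribution is that the resulting sample bound is optimal (Theorem~\ref{thm:lower}). For $\sigma\geq\epsilon^2/(nL)$ and $L\Delta/\epsilon^2$ between a constant and any fixed power of $n$, the minimax number of samples is
\[
\Theta\big(n^3\sigma^2L^3\Delta\,\epsilon^{-6}\big).
\]
The hard set is a network of arcs. From each junction leave exponentially many short prongs, of which only one descends. Each prong then bends into one of polynomially many almost orthogonal directions, along which a smooth objective can be made to reveal almost nothing. The descending prong must therefore be identified from points very close to the junction, and this must be repeated at order $L\Delta/\epsilon^2$ junctions.

Several ingredients are borrowed. The supermartingale and the iteration count adapt~\cite{BCMS,CS18,DW}. Gradient estimates are used within direct search in~\cite{CV}, and geometry-improving steps are standard in model-based methods~\cite{ChS,HR}. Sampling where a least-squares prediction is uncertain, the determinant potential, and discounting come from online learning~\cite{APS,KWIK,RVC}. The factor $\sqrt n$ for misspecified linear models, and the use of almost orthogonal vectors to exhibit it, appear in~\cite{DKWY,LSW}. The lower bound also draws on hidden paths and chains~\cite{Aldous,CDHS}, pebbling~\cite{Bennett}, and random binning for secrecy~\cite{Cuff,Wyner}.

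Section~\ref{sec2} explains why StoDARS must be modified and introduces the stationarity measures. Section~\ref{sec3} presents StoDEM. Zeroth-order convergence is proved in Section~\ref{sec4} and expected complexity in Section~\ref{sec5}. Section~\ref{sec6} contains the lower bound, and Section~\ref{sec7} states the limits of the results.

\subsubsection*{Notation}
Vectors and matrices are in boldface. The Euclidean norm is $\norm{\cdot}$, and $\norm{\vb}_{\Hb}^2:=\vb^\top\Hb\vb$. We write $[K]:=\{1,\dots,K\}$ and $\log^+t:=\max\{\log t,0\}$. The contingent cone $T_\X(\x)$ is the set of limits of $(\y_i-\x)/t_i$ with $\y_i\in\X$ and $t_i\searrow0$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Random subspace polling and stationarity under constraints}\label{sec2}

This section shows that uniformly distributed poll directions are unsuitable for constrained complexity bounds, and then defines the measures that replace the norm of the gradient.

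\subsection{StoDARS at a corner of the feasible set}

An iteration of StoDARS examines $m$ points $\x_k+\delta_k\ub$, where each direction $\ub$ is uniformly distributed on the unit sphere, and it can move only to a feasible one. Take $\X=[0,1]^n$, $\x_0=\bm0$, and $f(\x)=-x_1$. A direction has nonnegative entries with probability $2^{-n}$, so the probability of a move during the first $k$ iterations is at most $km2^{-n}$. The method thus spends at least $2^{n-1}/m$ iterations in expectation at the nonstationary point $\x_0$.

\subsection{Stationarity measures}

\begin{assumption}\label{as:f}
The set $\X$ is nonempty and closed, $f:\R^n\to\R$ has an $L$-Lipschitz gradient with $L>0$, and $f_{\min}:=\inf_\X f>-\infty$.
\end{assumption}

\begin{definition}
For $\x\in\X$ and $\lambda>0$, let
\[
\chi_\lambda(\x):=\Big(2\lambda\sup_{\y\in\X}\big\{\scal{\nabla f(\x)}{\x-\y}-\tfrac\lambda2\norm{\y-\x}^2\big\}\Big)^{1/2},
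\qquad
\varsigma(\x):=\sup_{\bm d\in T_\X(\x),\ \norm{\bm d}\leq1}-\scal{\nabla f(\x)}{\bm d}.
\]
A point of $\R^n$ is \emph{nearly $\epsilon$-stationary} if it lies within distance $\epsilon/L$ of some $\y\in\X$ with $\varsigma(\y)\leq3\epsilon$.
\end{definition}

The first quantity is the usual proximal gradient gap (see, e.g.,~\cite{KNS}), and the second is the steepest feasible slope. Both equal $\norm{\nabla f(\x)}$ when $\X=\R^n$. The upper bound is proved for $\chi_\lambda$ and the lower bound for near stationarity, which is the weaker requirement by the next result.

\begin{proposition}\label{prop:near}
Let Assumption~\ref{as:f} hold and $\lambda\geq L$. If $\chi_\lambda(\x)\leq\epsilon$, then $\x$ is nearly $\epsilon$-stationary.
\end{proposition}

\begin{proof}
Let $\y$ minimize $\scal{\nabla f(\x)}{\y-\x}+\lambda\norm{\y-\x}^2$ over $\X$. The minimum is nonpositive, whence $\lambda^2\norm{\y-\x}^2\leq\chi_\lambda(\x)^2\leq\epsilon^2$. Optimality gives $\scal{\nabla f(\x)+2\lambda(\y-\x)}{\bm d}\geq0$ for all $\bm d\in T_\X(\y)$. Therefore $\varsigma(\y)\leq(2\lambda+L)\norm{\y-\x}\leq3\epsilon$.
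\end{proof}

\section{Direct search with ellipsoidal memory and its stochastic process}\label{sec3}

This section presents the method and the two properties of its memory on which the analysis rests.

\subsection{StoDEM algorithm}

Besides the incumbent $\x_k$ and the stepsize $\delta_k$, the method stores a gradient estimate $\g_k$ and a matrix $\Hb_k$ that records the directions in which $\g_k$ is reliable. For $\y\in\X$, define
\[
\rho_k(\y):=\norm{\y-\x_k}^2+\delta_k^2,\qquad \ub_k(\y):=\frac{\delta_k(\y-\x_k)}{\rho_k(\y)}.
\]
Then $\norm{\ub_k(\y)}\leq1/2$. Since $\ub_k(\y)\to\bm0=\ub_k(\x_k)$ as $\norm{\y}\to\infty$, the set $\ub_k(\X)$ is compact.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: StoDEM}
\begin{description}
\item[{[0] Initialization.}] Choose $\x_0\in\X$, $\gamma>0$, $\delta_0>0$, and $\delta_{\min}\in[0,\delta_0]$. Set $\g_0=\bm0$, $\Hb_0=\bm I$, $\tau=(1+n^{-1/2})^{-1}$, and $k=0$.
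\item[{[1] Trial point.}] If $\ub_k(\y)^\top\Hb_k^{-1}\ub_k(\y)>3$ for some $\y\in\X$, let $\y_k$ be such a point (\textbf{poll}). Otherwise, let $\y_k$ minimize $\scal{\g_k}{\ub_k(\y)}$ over $\X$ (\textbf{search}). Write $\ub_k=\ub_k(\y_k)$ and $\rho_k=\rho_k(\y_k)$.
\item[{[2] Estimates.}] Obtain $f_k^0\approx f(\x_k)$ and $f_k^1\approx f(\y_k)$, and set $s_k=(f_k^1-f_k^0)/\rho_k$.
\item[{[3] Update.}] Quantities that are not mentioned keep their values.

\emph{Poll.} Set $\Hb_k'=\Hb_k+\ub_k\ub_k^\top$ and $\g_{k+1}=\g_k+(\delta_ks_k-\scal{\g_k}{\ub_k})(\Hb_k')^{-1}\ub_k$. Obtain $\Hb_{k+1}$ from $\Hb_k'$ by replacing every eigenvalue larger than $1$ by $1$.

\emph{Search with $s_k\leq-\gamma\sqrt n$} (\textbf{successful}). Set $\x_{k+1}=\y_k$ and $\delta_{k+1}^2=\delta_k^2+\rho_k/\sqrt n$.

\emph{Search with $s_k>-\gamma\sqrt n$} (\textbf{unsuccessful}). Set $\delta_{k+1}^2=\max\{\tau\delta_k^2,\delta_{\min}^2\}$ and $\Hb_{k+1}=\tau^2\Hb_k$.

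Set $k\gets k+1$ and go to [1].
\end{description}
\end{minipage}}
\end{center}

When $\X=\R^n$, one can poll along an eigenvector of the smallest eigenvalue of $\Hb_k$ and search along $-\g_k$, in both cases at distance $\delta_k$. In general, Step~[1] consists of optimization problems over $\X$. They involve no evaluation of the objective, and their cost is not counted. We repeatedly use the bounds
\begin{equation}\label{eq:tau}
\tau\geq\tfrac12,\qquad \tfrac1{2\sqrt n}\leq1-\tau\leq\log(1/\tau)\leq\tfrac1{\sqrt n}.
\end{equation}

\begin{lemma}\label{lem:polls}
For all $k$, $\bm0\prec\Hb_k\preceq\bm I$. Among the first $k$ iterations, the number of polls is at most $2\sqrt n$ times the number of unsuccessful searches.
\end{lemma}

\begin{proof}
The first claim follows by induction. On a poll, $\det\Hb_k'=(1+\ub_k^\top\Hb_k^{-1}\ub_k)\det\Hb_k>4\det\Hb_k$. By interlacing, at most one eigenvalue of $\Hb_k'$ exceeds $1$, and it is at most $5/4$. Hence $\log\det\Hb_k$ increases by at least $\log(16/5)>1$. An unsuccessful search decreases it by $2n\log(1/\tau)\leq2\sqrt n$. Since $\log\det\Hb_k\leq0=\log\det\Hb_0$, the claim follows.
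\end{proof}

\subsection{Stochastic process generated by StoDEM}

Let $\F_{k-1}$ be the $\sigma$-algebra generated by the estimates of iterations $0,\dots,k-1$. The choices in Step~[1] are made measurably, so that $\x_k$, $\delta_k$, $\y_k$, and the decision to poll or to search are $\F_{k-1}$-measurable. The following is the variance condition of~\cite[Assumption~4.1]{DW} with a specific constant. The estimates may be biased.

\begin{assumption}\label{as:est}
For all $k$, both $\E[|f_k^0-f(\x_k)|^2\mid\F_{k-1}]$ and $\E[|f_k^1-f(\y_k)|^2\mid\F_{k-1}]$ are almost surely at most $(\gamma\delta_k^2/128)^2$.
\end{assumption}

Define $R:=L+\gamma$ and
\[
\zeta_k:=f_k^1-f_k^0-f(\y_k)+f(\x_k),\qquad
r_k:=s_k-\frac{\scal{\nabla f(\x_k)}{\ub_k}}{\delta_k},\qquad
V_k:=\frac{\norm{\g_k-\nabla f(\x_k)}_{\Hb_k}^2}{\delta_k^2}.
\]
Taylor's inequality gives $|r_k|\leq L/2+|\zeta_k|/\delta_k^2$. Under Assumptions~\ref{as:f} and~\ref{as:est}, it follows that
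\begin{equation}\label{eq:mom}
\E[|\zeta_k|\mid\F_{k-1}]\leq\gamma\delta_k^2/64,\qquad \E[r_k^2\mid\F_{k-1}]\leq R^2.
\end{equation}

\begin{lemma}\label{lem:V}
Under Assumption~\ref{as:f}, $V_{k+1}$ is at most $V_k+r_k^2$ after a poll, at most $V_k+\sqrt nL^2$ after a successful search, and at most $\tau V_k$ after an unsuccessful search.
\end{lemma}

\begin{proof}
On a poll, $\g_{k+1}$ minimizes the nonnegative quadratic $Q(\g):=\norm{\g-\g_k}_{\Hb_k}^2+(\delta_ks_k-\scal{\g}{\ub_k})^2$, whose Hessian is $2\Hb_k'$. Hence
\[
\norm{\nabla f(\x_k)-\g_{k+1}}_{\Hb_k'}^2\leq Q(\nabla f(\x_k))=\delta_k^2(V_k+r_k^2),
\]
and $\Hb_{k+1}\preceq\Hb_k'$ gives the first bound. On a successful search, $\Hb_k\preceq\bm I$ and the Cauchy--Schwarz inequality give
\[
V_{k+1}\leq\frac{(\delta_k\sqrt{V_k}+L\sqrt{\rho_k})^2}{\delta_k^2+\rho_k/\sqrt n}\leq V_k+\sqrt nL^2.
\]
On an unsuccessful search, $\Hb_{k+1}=\tau^2\Hb_k$ and $\delta_{k+1}^2\geq\tau\delta_k^2$.
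\end{proof}

\section{Zeroth-order convergence}\label{sec4}

As in~\cite[Theorem~4.1]{DW}, a combination of the objective and the squared stepsize decreases on average. The weight of the stepsize is here of order $n$.

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:f} and~\ref{as:est} hold, and let $\Phi_k:=f(\x_k)-f_{\min}+\frac{\gamma n}2\delta_k^2$. Then $\Phi_k$ is integrable and is unchanged by polls. On search iterations,
\begin{equation}\label{eq:drift}
\E[\Phi_{k+1}-\Phi_k\mid\F_{k-1}]\leq\frac{\gamma\sqrt n}4\,\delta_k^2\Big(\frac1{16}-\one_{\{\delta_k^2\geq2\delta_{\min}^2\}}\Big).
\end{equation}
If $\delta_{\min}=0$, then $\delta_k\to0$ almost surely.
\end{theorem}

\begin{proof}
On a successful search, $f(\x_{k+1})-f(\x_k)\leq-\gamma\sqrt n\rho_k+|\zeta_k|$, while the stepsize term grows by $\gamma\sqrt n\rho_k/2$. Thus $\Phi_{k+1}-\Phi_k\leq-\gamma\sqrt n\delta_k^2/2+|\zeta_k|$. On an unsuccessful search, $\Phi_k$ does not increase. If moreover $\delta_k^2\geq2\delta_{\min}^2$, then by~\eqref{eq:tau} it decreases by $\gamma n(1-\tau)\delta_k^2/2\geq\gamma\sqrt n\delta_k^2/4$. Together with~\eqref{eq:mom}, these bounds give integrability by induction, and then~\eqref{eq:drift}.

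If $\delta_{\min}=0$, summing~\eqref{eq:drift} shows that the sum of $\delta_k^2$ over all searches has finite expectation. There are infinitely many searches by Lemma~\ref{lem:polls}, and polls do not change $\delta_k$. Hence $\delta_k\to0$ almost surely.
\end{proof}

\section{Expected complexity analysis in the constrained case}\label{sec5}

The error $V_k$ persists from one iteration to the next, so the probability of success cannot be bounded below conditionally on the past. The renewal argument of~\cite{BCMS,DW} is therefore replaced by a direct count. Define
\[
\lambda:=100\sqrt nR,\qquad \delta_\epsilon:=\epsilon/\lambda,\qquad T_\epsilon:=\inf\{k\geq0:\chi_\lambda(\x_k)\leq\epsilon\}.
\]
A search is called \emph{small} if $\delta_k\leq\delta_\epsilon$ and \emph{large} otherwise.

\begin{lemma}\label{lem:small}
Under Assumption~\ref{as:f}, if iteration $k<T_\epsilon$ is a small unsuccessful search, then $V_k+r_k^2>48nR^2$.
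\end{lemma}

\begin{proof}
Since $\chi_\lambda(\x_k)>\epsilon\geq\lambda\delta_k$, some $\y\in\X$ satisfies $\scal{\nabla f(\x_k)}{\x_k-\y}>\frac\lambda2\rho_k(\y)$, that is, $\scal{\nabla f(\x_k)}{\ub_k(\y)}/\delta_k<-\lambda/2$. Because the iteration is not a poll, $|\scal{\g_k-\nabla f(\x_k)}{\ub}|/\delta_k\leq\sqrt{3V_k}$ for all $\ub\in\ub_k(\X)$. The choice of $\y_k$ then gives
\[
-\lambda/4\leq-\gamma\sqrt n<s_k<-\lambda/2+2\sqrt{3V_k}+|r_k|.
\]
By the Cauchy--Schwarz inequality, $13(V_k+r_k^2)>\lambda^2/16=625nR^2$.
\end{proof}

The next theorem extends~\cite[Theorem~5.2]{DW} from $\R^n$ to all closed sets.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:est} hold, and let $\epsilon>0$ satisfy $\sqrt2\lambda\delta_{\min}\leq\epsilon\leq\lambda\delta_0$. Then
\[
\E[T_\epsilon]\leq70\,\frac{\lambda^2\Phi_0}{\gamma\epsilon^2}+40\,n\,\mathcal L,
\qquad\text{where}\quad \mathcal L:=\log^+\frac{\norm{\nabla f(\x_0)}}{\sqrt nR\delta_0}.
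\]
In particular, the choice $\delta_0=n^{-1/2}$ and $\delta_{\min}=0$, which uses neither $L$ nor $\epsilon$, gives $\E[T_\epsilon]=O(n\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Fix an integer $\bar k$ and count only iterations $k<\min\{T_\epsilon,\bar k\}$. This condition is $\F_{k-1}$-measurable. Let $N_{\rm p}$, $N_{\rm s}$, and $N_{\rm u}$ be the numbers of polls, successful searches, and unsuccessful searches, and let $N:=N_{\rm s}+N_{\rm u}$. Let $N_{\rm lg}$ count the large searches and $N_{\rm su}$ the small unsuccessful ones.

\textbf{Part 1} \emph{(Large searches).} Since $\delta_\epsilon^2\geq2\delta_{\min}^2$, the right-hand side of~\eqref{eq:drift} is at most $\frac14\gamma\sqrt n\delta_\epsilon^2(\frac1{16}-\one_{\{\delta_k>\delta_\epsilon\}})$. Summing and using $\Phi_k\geq0$ yield
\begin{equation}\label{eq:large}
\E[N_{\rm lg}]\leq4Z+\tfrac1{16}\E[N],\qquad\text{where}\quad Z:=\frac{\Phi_0}{\gamma\sqrt n\delta_\epsilon^2}\geq\frac12.
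\end{equation}

\textbf{Part 2} \emph{(Small unsuccessful searches).} Let $W_0:=0$, and let $W_k$ follow the three recursions of Lemma~\ref{lem:V} with equality. If $j$ unsuccessful searches precede iteration $k$, then $V_k\leq\tau^jV_0+W_k$ by induction. By~\eqref{eq:tau}, $\tau^jV_0\leq nR^2$ for $j\geq j_0:=\lceil4\sqrt n\mathcal L\rceil$. By Lemma~\ref{lem:small}, all but at most $j_0$ of the small unsuccessful searches therefore satisfy $W_k+r_k^2>40nR^2$. Since $W_k\geq0$, its total decrease is at most its total increase:
\[
(1-\tau)\sum_{\rm unsuccessful}W_k\leq\sum_{\rm polls}r_k^2+\sqrt nL^2N_{\rm s}.
\]
Using~\eqref{eq:tau}, \eqref{eq:mom}, and $N_{\rm p}\leq2\sqrt nN_{\rm u}$, we obtain
\[
\E\sum_{\rm unsuccessful}(W_k+r_k^2)\leq R^2\,\E[4nN_{\rm u}+2nN_{\rm s}+N]\leq5nR^2\,\E[N].
\]
Consequently,
\begin{equation}\label{eq:su}
\E[N_{\rm su}]\leq j_0+\tfrac18\E[N].
\end{equation}

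\textbf{Part 3} \emph{(Small successful searches).} Consider the nonnegative quantity $\log^+(\delta_\epsilon^2/(\tau\delta_k^2))/\log(1/\tau)$, which is at most $1$ for $k=0$. It increases only on unsuccessful searches, and then by at most $1$. It decreases by at least $1$ on each small successful search, because $\delta_{k+1}^2\geq\delta_k^2/\tau$. There are thus at most $1+N_{\rm u}\leq1+N_{\rm lg}+N_{\rm su}$ small successful searches, whence $N\leq1+2N_{\rm lg}+2N_{\rm su}$.

Combining this with~\eqref{eq:large} and~\eqref{eq:su} gives $\E[N]\leq\frac85(1+8Z+2j_0)\leq\frac85(14Z+8\sqrt n\mathcal L)$. Finally, $\min\{T_\epsilon,\bar k\}=N+N_{\rm p}\leq3\sqrt nN$, and the proof is completed by letting $\bar k\to\infty$.
\end{proof}

\begin{corollary}\label{cor:samples}
Let Assumption~\ref{as:f} hold with $f(\x_0)-f_{\min}\leq\Delta$, and let $f_\xi(\x)$ have variance at most $\sigma^2>0$ on $\X$. Run StoDEM with $\gamma=L$, $\delta_0=\delta_\epsilon$, and $\delta_{\min}=\delta_\epsilon/\sqrt2$, and let each estimate average $\lceil128^2\sigma^2/(L^2\delta_k^4)\rceil$ fresh samples. The expected number of samples drawn before iteration $T_\epsilon$ is at most
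\[
Cn\Big(1+\frac{L\Delta}{\epsilon^2}+\log^+\frac{\norm{\nabla f(\x_0)}}\epsilon\Big)\Big(1+\frac{n^2\sigma^2L^2}{\epsilon^4}\Big).
\]
\end{corollary}

\begin{proof}
Assumption~\ref{as:est} holds, and $\lambda=200\sqrt nL$. Since $\delta_k\geq\delta_{\min}$, an iteration uses at most $C(1+n^2\sigma^2L^2/\epsilon^4)$ samples. Apply Theorem~\ref{thm:upper} with $\Phi_0\leq\Delta+\epsilon^2/L$.
\end{proof}

\section{A matching lower bound}\label{sec6}

Let $\mathcal C(L,\Delta)$ be the class of triples $(\X,\x_0,f)$ that satisfy Assumption~\ref{as:f} with $\x_0\in\X$, $f(\x_0)-f_{\min}\leq\Delta$, and $\norm{\nabla f(\x_0)}^2\leq2L\Delta$. The last condition is automatic when $\X=\R^n$, and it serves only to absorb the logarithm in Corollary~\ref{cor:samples}.

In this section an algorithm knows $\X$, $\x_0$, and all parameters. It adaptively queries points $\x\in\X$ and observes $f(\x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. It may return a list of points, so that the bound applies both to a single output and to the first stationary iterate of a method such as StoDEM.

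\begin{theorem}\label{thm:lower}
For every integer $\alpha\geq1$ there are $c>0$ and $n_0$ with the following property. Let
\begin{equation}\label{eq:regime}
n\geq n_0,\qquad c^{-1}\leq L\Delta/\epsilon^2\leq n^\alpha,\qquad \sigma\geq\epsilon^2/(nL).
\end{equation}
There are a compact set $\X\subset\R^n$ and $\x_0\in\X$ such that, for every randomized algorithm that makes at most $c\,n^3\sigma^2L^3\Delta/\epsilon^6$ queries and returns at most $n^{\alpha+2}$ points, there is an $f$ with $(\X,\x_0,f)\in\mathcal C(L,\Delta)$ for which, with probability at least $9/10$, no returned point is nearly $\epsilon$-stationary.
\end{theorem}

\begin{corollary}\label{cor:tight}
Under~\eqref{eq:regime} with $n_0$ large enough, the least number of queries with which, for every problem in $\mathcal C(L,\Delta)$, a list of at most $n^{\alpha+2}$ points containing a nearly $\epsilon$-stationary one can be found with probability at least $1/2$ is $\Theta(n^3\sigma^2L^3\Delta/\epsilon^6)$. The constants depend only on $\alpha$.
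\end{corollary}

\begin{proof}
Run the method of Corollary~\ref{cor:samples} for $CnL\Delta/\epsilon^2$ iterations and return its iterates. Theorem~\ref{thm:upper}, Markov's inequality, and Proposition~\ref{prop:near} give the upper bound. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

Taking $\sigma=\epsilon^2/(nL)$ shows that order $nL\Delta/\epsilon^2$ estimates of this accuracy are necessary, which matches the iteration count of Theorem~\ref{thm:upper}.

The rest of the section proves Theorem~\ref{thm:lower}. The construction is made at unit scale and is rescaled at the end. Throughout, $n$ is sufficiently large in terms of $\alpha$.

\subsection{A discrete problem with a hidden path}

Fix an integer $B\geq1$ with $(3B)^{3\alpha}\leq n^\alpha$, so that $B\leq n^{1/3}$. Label the nodes of the complete $B$-ary tree of height $3\alpha$ by $1,\dots,K$ in postorder, so that children precede their parent and the root is $K$. A node $j$ at height $h$ has weight $w_j:=(3B)^h$. Its strict descendants have total weight at most $w_j/2$. Set
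\[
S:=3\alpha B+1,\qquad D:=n^{\alpha+1},\qquad M:=n^{6\alpha+11},
\]
and note that $B^{3\alpha}\leq K\leq D$.

A \emph{state} is an array $a\in\{0,\dots,w_K\}^{[K]\times[M]}$ with at most $S$ nonzero entries. The entry $a_{j,\kappa}$ has \emph{label} $j$ and \emph{key} $\kappa$. A \emph{move} $\mu=(\pm,j,\kappa)$ changes that entry by $\pm1$. Its result is written $a+\mu$, and the move is \emph{admissible} at $a$ if $a+\mu$ is a state.

Given secret keys $\kappa_1,\dots,\kappa_K\in[M]$, define a path $\pi_0=0,\pi_1,\dots,\pi_I$ by unit moves in $K$ stages. Stage $j$ raises the entry $(j,\kappa_j)$ from $0$ to $w_j$, and then lowers the entries of the children of $j$ to $0$ in the order of their labels. During stage $j$, nonzero entries belong only to $j$, to its children, and to earlier siblings of $j$ or of its ancestors. Hence each $\pi_i$ is a state. Also, $I\leq2w_K$. Erasing the children is what allows many more keys than dimensions. Define
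\[
F(a):=4\min_{0\leq i\leq I}\{4\norm{a-\pi_i}_1-i\},
\]
and let $i(a)$ be the smallest minimizer.

For $a\neq\pi_I$, the \emph{target} of $a$ is $\pi_{i(a)}$ if $a\neq\pi_{i(a)}$, and $\pi_{i(a)+1}$ otherwise. The \emph{designated move} $\mu_a$ lowers the lexicographically first entry in which $a$ exceeds its target. If there is none, it raises the first entry in which $a$ is below its target.

\begin{lemma}\label{lem:disc}
The following hold for all states $a$ and $\tilde a$.
\begin{itemize}
\item[(i)] $F(0)=0$, $-8w_K\leq F(a)\leq16Sw_K$, and $|F(a)-F(\tilde a)|\leq16\norm{a-\tilde a}_1$.
\item[(ii)] If $a\neq\pi_I$, then $\mu_a$ is admissible and $F(a+\mu_a)\leq F(a)-4$.
\item[(iii)] If $\mu_a=(+,j,\kappa_j)$ with $j\geq2$, then $a_{j',\kappa_{j'}}>0$ for some $j'\geq j-1$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities in~(i) follow from the definition of $F$. For~(ii), an entry is raised only when $a$ is entrywise at most its target, so the move is admissible. It either reduces the distance to $\pi_{i(a)}$ by $1$ or leads from $\pi_{i(a)}$ to $\pi_{i(a)+1}$. In both cases $F$ decreases by at least $4$.

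Let stage $j$ end at index $i_j$, with $i_0=0$. We claim that $i(a)\leq i_j$ whenever $a_{j',\kappa_{j'}}=0$ for all $j'>j$. Fix $i>i_j$. Let $W$ be the sum of the entries of $\pi_i$ with label larger than $j$, and let $E$ be the number of lowering moves between $\pi_{i_j}$ and $\pi_i$. A node is lowered only in the stage of its parent, after the parent has been fully raised. By following parents upward, every node lowered in this period is a strict descendant of a node $j'>j$ that has its full weight in $\pi_i$. Hence $E\leq W/2$. There are at most $W+E$ raising moves in the period, so
\[
i-i_j\leq W+2E\leq2W,\qquad \norm{a-\pi_i}_1-\norm{a-\pi_{i_j}}_1\geq W-E\geq W/2.
\]
The claim follows. It gives $F(0)=0$ for $j=0$. It also shows that the target of such an $a$ has only labels at most $j+1$, which is the contrapositive of~(iii).
\end{proof}

\subsection{Two families of directions}

Let $d:=\lfloor(n-2)/4\rfloor$. The first family is that of DeVore~\cite{DeVore}. Take a prime $\mathfrak p\in[\sqrt d/2,\sqrt d]$, and set $r:=21\alpha+39$ and $\ell:=r/\mathfrak p$. There are $\mathfrak p^{r+1}\geq2KM$ polynomials of degree at most $r$ over $\mathbb F_{\mathfrak p}$, and the graphs of two of them share at most $r$ points. The normalized indicator vectors of these graphs give unit vectors $\cb_\mu\in\R^d$, one for each move, with
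\begin{equation}\label{eq:coh}
|\scal{\cb_\mu}{\cb_{\tilde\mu}}|\leq\ell\quad(\mu\neq\tilde\mu),\qquad d^{-1/2}\leq\ell\leq2rd^{-1/2}.
\end{equation}
For large $n$, we have $\ell\leq1/50$ and $4S\ell\leq1$. Define $\bb_a:=\sum_{j,\kappa}a_{j,\kappa}\cb_{(+,j,\kappa)}$. The difference of two states is an integer array with at most $2S$ nonzero entries, so Gershgorin's theorem gives
\begin{equation}\label{eq:embed}
\norm{\bb_a-\bb_{\tilde a}}^2\geq\tfrac12\norm{a-\tilde a}_1.
\end{equation}

The second family assigns exponentially many vectors to each move. Limited noisy measurements of one of these vectors do not reveal the move to which it belongs.

\begin{lemma}\label{lem:hide}
There are absolute constants $\eta,\eta'\in(0,1)$ and pairwise disjoint nonempty finite sets $\V_\mu\subset\R^d$, one for each move, with the following properties.
\begin{itemize}
\item[(i)] All distinct $\vb,\vb'\in\bigcup_\mu\V_\mu$ satisfy $|\norm{\vb}^2-1|\leq1/4$ and $|\scal{\vb}{\vb'}|\leq1/4$.
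\item[(ii)] Let $\bar\sigma>0$. Consider any deterministic procedure that, for a bounded number of rounds, uses its past observations either to stop or to choose $e_i\in\R$ and $\bm\psi_i\in\R^d$, and then observes $e_i-\scal{\tb}{\bm\psi_i}$ plus independent $\mathcal N(0,\bar\sigma^2)$ noise. Suppose that always $\sum_i\norm{\bm\psi_i}^2\leq\eta d^2\bar\sigma^2$. Then, for each $\mu$, the laws of the observations for $\tb$ uniform on $\V_\mu$ and for $\tb\sim\mathcal N(\bm0,\bm I/d)$ are within total variation distance $e^{-\eta'd}$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{The feasible set and the objective}

Write points as $\x=(\bb,\bm z,\bm p,\bm q,t_1,t_2)\in(\R^d)^4\times\R^2$, padded with zeros to dimension $n$. The \emph{vertex} of a state $a$ is $\hat{\bm a}:=(\bb_a,\bm0,\bm0,\bm0,0,0)$. For each state $a$, each admissible move $\mu$ with $a':=a+\mu$, and each $\vb\in\V_\mu$, consider the polygonal \emph{arc} through the five points
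\[
\hat{\bm a},\qquad(\bb_a,\ell\vb,\bm0,\bm0,\ell,0),\qquad(\bb_a,\ell\vb,(1-\ell)\cb_\mu,\bm0,1,0),\qquad(\bb_{a'},\bm0,\bm0,\cb_\mu,0,1),\qquad\hat{\bm a}'.
\]
The union of these arcs over $\vb\in\V_\mu$ is the \emph{bundle} $(a,\mu)$. Let $\X$ be the union of all bundles, and let $\x_0:=\bm0$. This compact set does not depend on the secret keys.

Complete the secret by vectors $\vb_j\in\V_{(+,j,\kappa_j)}$, $j\in[K]$. Set $\tb_a:=\vb_j$ if $\mu_a=(+,j,\kappa_j)$. If $\mu_a$ is a lowering move, let $\tb_a$ be an element of $\V_{\mu_a}$ fixed in advance for that move. For $a=\pi_I$, which has no designated move, set $\tb_a:=\bm0$. The objective on the bundle $(a,\mu)$ is the affine function
\begin{equation}\label{eq:A}
\begin{split}
A_{a,\mu}(\x):={}&F(a)+(F(a')-F(a))\scal{\bb-\bb_a}{\bb_{a'}-\bb_a}\\
&+20t_1+t_2-40\scal{\tb_a}{\bm z}-21\cdot\one_{\{\mu=\mu_a\}}\scal{\cb_\mu}{\bm p}.
\end{split}
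\end{equation}
Its last term depends on the designated move only through an indicator. This is compatible with smoothness because the prongs separate the bundles by a distance of order $\ell$, which is as large as the correlations in~\eqref{eq:coh}.

\begin{lemma}\label{lem:ext}
There is an absolute constant $C_0\geq1$ such that, for every secret, some $f:\R^n\to\R$ with $C_0$-Lipschitz gradient equals $A_{a,\mu}$ on each bundle $(a,\mu)$ and satisfies $\norm{\nabla f}\leq C_0$ on $\X$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $\x^\star$ be the vertex of $\pi_I$. Then $\varsigma(\x)\geq1/3$ for all $\x\in\X\setminus\{\x^\star\}$, and $f(\x_0)-f_{\min}\leq8w_K$.
\end{lemma}

\begin{proof}
Follow an arc $(a,\mu,\vb)$ through its four segments.
\begin{enumerate}
\item On the first segment, $f$ changes at rate $20-40\scal{\tb_a}{\vb}$ per unit of $t_1$. This rate is at most $-10$ if $\vb=\tb_a$ and at least $10$ otherwise.
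\item On the second segment, the rate is $-1$ if $\mu=\mu_a$ and $20$ otherwise. On both of these segments, the arc length per unit of $t_1$ is at most $3/2$.
\item The third segment has length less than $3$ and ends with the value $F(a')+1$. Note that $40\ell|\scal{\tb_a}{\vb}|\leq1$. If $\mu\neq\mu_a$, the segment starts at $F(a)+19$ or more and ends at $F(a)+17$ or less. If $\mu=\mu_a$, it starts at $F(a)-2$ or more and ends at $F(a)-3$ or less.
\item The fourth segment has length $\sqrt2$, and $f$ decreases by $1$ along it.
\end{enumerate}
All slopes therefore have magnitude at least $1/3$. Since $\vb=\tb_a$ implies $\mu=\mu_a$, an ascending segment never follows a descending one. Hence every point of the arc other than its endpoints has a feasible direction of slope at most $-1/3$. At a vertex $\hat{\bm a}\neq\x^\star$, the arc $(a,\mu_a,\tb_a)$ supplies such a direction. It follows that $\x^\star$ minimizes $f$ over $\X$, and Lemma~\ref{lem:disc}(i) bounds the gap.
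\end{proof}

\subsection{Information gathered by an algorithm}

Draw the secret at random. Independently for each $j$, let $\kappa_j$ be uniform on $[M]$ and then let $\vb_j$ be uniform on $\V_{(+,j,\kappa_j)}$.

\begin{proposition}\label{prop:info}
Let the noise have variance $\bar\sigma^2$, and suppose that $N_0:=\lfloor\eta d^2\bar\sigma^2/(50\ell)^2\rfloor\geq1$. An algorithm that makes $N<KN_0/2$ queries and returns at most $n^{\alpha+2}$ points returns a point within distance $1$ of $\x^\star$ with probability at most $1/10$.
\end{proposition}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic.

\textbf{Part 1} \emph{(Hits and probes).} For each $\x\in\X$, fix a bundle $(a,\mu)$ containing it, independently of the secret. Say that $\x$ \emph{carries} $(j,\kappa)$ if that entry is nonzero in $a$ or in $a'=a+\mu$. A point carries at most $S$ pairs. It is a \emph{$j$-hit} if it carries $(j,\kappa_j)$.

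Fix $j$. In the definitions of $\pi_i$, $F$, $\mu_a$, and $\tb_a$, replace $\kappa_j$ by a fictitious key $0$, at which all states have a zero entry, and replace $\vb_j$ by a variable $\tb$. Call $\x$ a \emph{$j$-probe} if the designated move at $a$ then becomes $(+,j,0)$. Formula~\eqref{eq:A} becomes
\[
f^j_{\tb}(\x)=e^j(\x)-\scal{\tb}{\bm\psi^j(\x)},
\]
where $\bm\psi^j(\x)=40\bm z$ for a $j$-probe and $\bm\psi^j(\x)=\bm0$ otherwise. In particular, $\norm{\bm\psi^j}\leq50\ell$. The functions $e^j$ and $\bm\psi^j$ and the set of $j$-probes do not depend on $(\kappa_j,\vb_j)$.

If $\x$ is not a $j$-hit, the replacement preserves all distances $\norm{a-\pi_i}_1$ and $\norm{a'-\pi_i}_1$. It therefore preserves $F(a)$, $F(a')$, and the designated move up to the name of the key. It also preserves $\one_{\{\mu=\mu_a\}}$, since $\mu\neq(+,j,\kappa_j)$. We obtain the following facts.
\begin{itemize}
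\item[(a)] $f(\x)=f^j_{\vb_j}(\x)$ unless $\x$ is a $j$-hit. In all cases, $|f(\x)-f^j_{\vb_j}(\x)|\leq32Sw_K+C\leq D$.
\item[(b)] If $\x$ is a $j$-probe and not a $j$-hit, then $\mu_a=(+,j,\kappa_j)$. For a given $\x$, this occurs for at most one $j$.
\item[(c)] For $j\geq2$, every $j$-probe is a $j'$-hit for some $j'\geq j-1$. This follows from~(b) and Lemma~\ref{lem:disc}(iii).
\end{itemize}

\textbf{Part 2} \emph{(Early hits are rare).} Let $\nu_j$ be the index of the $(N_0+1)$st query that is a $j$-probe, with $\nu_j=\infty$ if there is none. Set $N_1:=\bar\sigma^2/(10KD)^2$. Let $\mathcal E_j$ be the event that more than $N_1$ of the queries with index less than $\nu_j$ are $j$-hits. For $j=K$, include in $\mathcal E_K$ also the event that $\nu_K=\infty$ and a returned point is within distance $1$ of $\x^\star$.

Condition on $(\kappa_{j'},\vb_{j'})_{j'\neq j}$ and stop before query $\nu_j$ is answered. We compare three experiments, in which the answers have means $f$, $f^j_{\vb_j}$, and $f^j_{\tb}$, respectively. In the third, $\tb\sim\mathcal N(\bm0,\bm I/d)$ is independent of the secret.

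In the third experiment, the observations are independent of $\kappa_j$. The expected number of $j$-hits is thus at most $NS/M$. Moreover, $\x^\star$ depends only on $\kappa_K$, and its $M$ possible positions are more than $2$ apart. Hence $\mathcal E_j$ has probability at most $NS/(MN_1)+n^{\alpha+2}/M$.

At most $N_0$ $j$-probes are answered, so Lemma~\ref{lem:hide}(ii) applies for each value of $\kappa_j$. Passing to the second experiment therefore adds at most $e^{-\eta'd}$ to the probability of $\mathcal E_j$.

To compare the first two experiments, condition on the whole secret. Stop also before answering a $j$-hit that would bring their number above $N_1$. The answers received still determine whether $\mathcal E_j$ occurs. By~(a) and the chain rule, the relative entropy between the two stopped experiments is at most $N_1D^2/(2\bar\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/(20K)$.

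Since $N_0\leq n^3\bar\sigma^2$ by~\eqref{eq:coh}, $S\leq n$, and $K\leq D$, the true experiment satisfies
\[
\mathbb P\Big(\bigcup_j\mathcal E_j\Big)\leq\frac{100D^6n^4}M+\frac{Dn^{\alpha+2}}M+De^{-\eta'd}+\frac1{20}\leq\frac1{10}.
\]

\textbf{Part 3} \emph{(No key can be skipped).} Suppose that no $\mathcal E_j$ occurs and that a returned point is within distance $1$ of $\x^\star$. Then $\nu_K<\infty$. Note that $KN_1\leq\bar\sigma^2\leq N_0/2$ for large $n$.

Assume that $\nu_j=\infty$ for some $j<K$, and choose $i>j$ with the smallest $\nu_i$, which is finite. By~(c), each of the $N_0$ $i$-probes preceding $\nu_i$ is a $j'$-hit for some $j'\geq j$. All such $j'$ have $\nu_{j'}\geq\nu_i$, so each accounts for at most $N_1$ of these queries. This gives $N_0\leq KN_1$, a contradiction.

Every $\nu_j$ is therefore finite. For each $j$, at least $N_0-N_1\geq N_0/2$ queries are $j$-probes and not $j$-hits. These sets of queries are disjoint by~(b), so $N\geq KN_0/2$, contrary to the hypothesis.
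\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B$ be the largest integer with $1152C_0(3B)^{3\alpha}\leq L\Delta/\epsilon^2$. If $c$ is small enough, then $B\geq1$, and
\[
K\geq B^{3\alpha}\geq\frac{L\Delta}{1152C_06^{3\alpha}\epsilon^2}.
\]
Replace $\X$ and $f$ by
\[
\frac{12C_0\epsilon}L\,\X\qquad\text{and}\qquad\x\mapsto\frac{144C_0\epsilon^2}L\,f\Big(\frac{L\x}{12C_0\epsilon}\Big).
\]
Gradients are multiplied by $12\epsilon$. By Lemmas~\ref{lem:ext} and~\ref{lem:slope}, the rescaled problem belongs to $\mathcal C(L,\Delta)$ for small $c$, and $\varsigma\geq4\epsilon$ except at the image of $\x^\star$. A nearly $\epsilon$-stationary point thus corresponds to a point within distance $1$ of $\x^\star$.

At unit scale, the noise level is $\bar\sigma=\sigma L/(144C_0\epsilon^2)\geq1/(144C_0n)$. By~\eqref{eq:coh}, $N_0\geq1$ for large $n$, and $N_0\geq c'n^3\sigma^2L^2/\epsilon^4$ with $c'>0$ depending only on $\alpha$. For small $c$, we obtain $KN_0/2>c\,n^3\sigma^2L^3\Delta/\epsilon^6$. By Proposition~\ref{prop:info}, the success probability averaged over the secret is at most $1/10$. The same bound then holds for at least one secret.
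\end{proof}

\begin{remark}
The feasible region in~\cite{DW} has nonzero measure. Theorem~\ref{thm:lower} also holds for such sets, with $4/5$ in place of $9/10$. Apply the construction with $\Delta/2$ and add to $\X$ a closed ball of small radius $\varepsilon$. Translates of the descent segments remain feasible, so $\varsigma>3\epsilon$ outside the ball of radius $\varepsilon$ around the minimizing vertex. Replacing each query by a nearest point of the original set changes its mean by $O(\varepsilon)$. The effect on the law of the observations therefore vanishes as $\varepsilon\to0$, uniformly over algorithms with the given budget.
\end{remark}

\section{Discussion}\label{sec7}

The expected complexity that StoDARS attains without constraints can be attained on every closed set, and in that generality its sample cost cannot be reduced. These results count evaluations of the objective only. StoDEM needs a description of $\X$, and Step~[1] may be computationally hard. The constant in the lower bound depends on $\alpha$, so the limit $\epsilon\to0$ in a fixed dimension is not covered. The lower bound concerns independent noise and stationarity with respect to the contingent cone, which is more demanding than Clarke stationarity. The nonsmooth and second-order results of~\cite{DW} are not addressed here.

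\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{ACG} J. Achddou, O. Capp\'e, and A. Garivier. Stochastic direct search method for blind resource allocation. arXiv:2210.05222.
\bibitem{ACPT} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{Aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 11, 1983.
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
\bibitem{Bennett} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18, 1989.
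\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 1, 2019.
\bibitem{BCLL} A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. arXiv:2402.10801.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CS18} C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.}, 169, 2018.
\bibitem{ChS} A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935.
\bibitem{Cuff} P. Cuff. Soft covering with high probability. IEEE ISIT, 2016.
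\bibitem{CV} A. L. Cust\'odio and L. N. Vicente. Using sampling and simplex derivatives in pattern search methods. \emph{SIAM J. Optim.}, 18, 2007.
\bibitem{DeVore} R. A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{DRV} A. Ding, F. Rinaldi, and L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. arXiv:2509.14505.
\bibitem{DKWY} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
\bibitem{Dz22} K. J. Dzahini. Expected complexity analysis of stochastic direct-search. \emph{Comput. Optim. Appl.}, 81, 2022.
\bibitem{DKL} K. J. Dzahini, M. Kokkolaras, and S. Le Digabel. Constrained stochastic blackbox optimization using a progressive barrier and probabilistic estimates. \emph{Math. Program.}, 198, 2023.
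\bibitem{survey} K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.
\bibitem{DW} K. J. Dzahini and S. M. Wild. Direct search for stochastic optimization in random subspaces with zeroth-, first-, and second-order convergence and expected complexity. arXiv:2403.13320.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. \emph{Comput. Optim. Appl.}, 72, 2019.
\bibitem{HR} M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. ECML PKDD, 2016.
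\bibitem{LSW} T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{KWIK} L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: a framework for self-aware learning. \emph{Mach. Learn.}, 82, 2011.
\bibitem{RR23} L. Roberts and C. W. Royer. Direct search based on probabilistic descent in reduced spaces. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{RVC} Y. Russac, C. Vernade, and O. Capp\'e. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
\bibitem{SCD} S. Shashaani, C. Cartis, and K. J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Parts I and II. arXiv:2611.10296 and arXiv:2611.18174.
\bibitem{Wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8, 1973.
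\bibitem{Wyner} A. D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54, 1975.
\bibitem{YC} H. Ye and X. Chang. Can a one-point feedback zeroth-order algorithm achieve linear dimension dependent sample complexity? arXiv:2508.12228.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:hide}}\label{appA}

\begin{proof}
Let each $\V_\mu$ consist of $m:=\lceil e^{5\eta d}\rceil$ independent draws from $\mathcal G:=\mathcal N(\bm0,\bm I/d)$. For large $n$, there are at most $e^{\eta d}$ moves. By Bernstein's inequality, each of the at most $4e^{12\eta d}$ conditions in~(i) fails with probability at most $2e^{-c_1d}$, where $c_1\in(0,1)$ is absolute. With $\eta:=c_1/13$, property~(i) holds with probability tending to one.

The sets $\{Q>0\}$, where $Q$ is a polynomial of degree at most two on $\R^d$, form a class of VC dimension at most $\binom{d+2}2$. By the Vapnik--Chervonenkis inequality~\cite[Chapters~12 and~13]{DGL}, the uniform measure $\mathcal U_\mu$ on $\V_\mu$ satisfies
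\begin{equation}\label{eq:vc}
\sup_Q|\mathcal U_\mu(Q>0)-\mathcal G(Q>0)|\leq e^{-2\eta d}
\end{equation}
except with probability at most $8(m+1)^{\binom{d+2}2}\exp(-me^{-4\eta d}/32)$. For large $n$, we may thus fix sets for which~(i) holds and~\eqref{eq:vc} holds for all $\mu$.

Consider a procedure as in~(ii). Let $P_{\tb}$ be the law of its observations given $\tb$. Let $\bar P$ and $P_\mu$ be the mixtures of $P_{\tb}$ under $\mathcal G$ and $\mathcal U_\mu$. Set $\bm J:=\bar\sigma^{-2}\sum_i\bm\psi_i\bm\psi_i^\top$. Under the prior $\mathcal G$, the posterior is Gaussian with precision $d\bm I+\bm J$ and some mean $\bar\tb$. The likelihood ratio $\Lambda(\tb):=dP_{\tb}/d\bar P$ is the ratio of the posterior density to the prior density, so
\[
2\log\Lambda(\tb)=\log\det(\bm I+\bm J/d)+d\norm{\tb}^2-\norm{\tb-\bar\tb}_{d\bm I+\bm J}^2.
\]
The first term is at most $\operatorname{tr}(\bm J)/d\leq\eta d$. Under the joint law of $\tb\sim\mathcal G$ and the observations, each of the two quadratic forms has the $\chi^2_d$ distribution. Both are within $\eta d/2$ of $d$ except with probability at most $4e^{-c_2d}$, where $c_2>0$ is absolute. Hence the joint probability of $\{\Lambda(\tb)>e^{\eta d}\}$ is at most $4e^{-c_2d}$.

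For fixed observations, $\log\Lambda$ is quadratic in $\tb$. Integrating~\eqref{eq:vc} over level sets shows that the means of $\min\{\Lambda,e^{\eta d}\}$ under $\mathcal U_\mu$ and $\mathcal G$ differ by at most $e^{-\eta d}$. Since $\int\Lambda\,d\mathcal G=1$,
\[
\Big(1-\frac{dP_\mu}{d\bar P}\Big)_+\leq\int\Lambda\,\one_{\{\Lambda>e^{\eta d}\}}\,d\mathcal G+e^{-\eta d}.
\]
Integrating with respect to $\bar P$ bounds the total variation distance by $4e^{-c_2d}+e^{-\eta d}$, which proves~(ii) for large $n$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ext}}\label{appB}

We use the dimension-free Whitney extension theorem~\cite{ALM,Wells}. Suppose that $\varphi:Y\to\R$ and $\bm G:Y\to\R^n$, with $Y\subseteq\R^n$, satisfy
\begin{equation}\label{eq:W}
|\varphi(\y)-\varphi(\x)-\scal{\bm G(\x)}{\y-\x}|\leq\Gamma\norm{\y-\x}^2,\qquad\norm{\bm G(\y)-\bm G(\x)}\leq\Gamma\norm{\y-\x}
\end{equation}
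for all $\x,\y\in Y$. Then $\varphi$ extends to a function on $\R^n$ whose gradient equals $\bm G$ on $Y$ and is $C\Gamma$-Lipschitz.

\begin{proof}
\textbf{Part 1} \emph{(One junction).} Fix a state $a$, with the convention $\cb_{\mu_a}=\bm0$ if $a=\pi_I$. Let $Y$ consist of the first two segments of all arcs leaving $\hat{\bm a}$ and the last segment of all arcs entering it. Set $\omega_\mu:=\one_{\{\mu\neq\mu_a\}}\scal{\cb_{\mu_a}}{\cb_\mu}$, so that $|\omega_\mu|\leq\ell$. At the point with $t_1=t$ on a leaving arc with move $\mu$, define
\[
\varphi:=\omega_\mu(t-\ell)_+,\qquad \bm G:=(\bm0,\bm0,\omega_\mu\min\{t/\ell,1\}\cb_\mu,\bm0,0,0).
\]
On entering segments, where $t_1=0$, let both vanish. Then $|\varphi|\leq t_1^2$ and $\norm{\bm G}\leq t_1$ on $Y$.

Let $\x,\y\in Y$ have $t_1$-coordinates $t$ and $t'$, so that $\norm{\x-\y}\geq|t-t'|$. If they lie on leaving arcs with the same move, then $\norm{\bm G(\y)-\bm G(\x)}\leq|t-t'|$ and
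\[
|\varphi(\y)-\varphi(\x)-\scal{\bm G(\x)}{\y-\x}|=|\omega_\mu|(1-t/\ell)_+(t'-\ell)_+\leq|t-t'|^2.
\]
In all other cases, \eqref{eq:W} follows from $\norm{\x-\y}\geq\frac12\max\{t,t'\}$. This inequality is immediate if one point lies on an entering segment. For different moves and $t\geq t'$, Lemma~\ref{lem:hide}(i) and~\eqref{eq:coh} show that the $\bm z$-components are at least $0.8\min\{t,\ell\}$ apart and the $\bm p$-components at least $0.8(t-\ell)_+$ apart, which proves it.

Thus $\varphi$ extends to a function $\varphi_a$ with $C$-Lipschitz gradient whose value and gradient vanish at $\hat{\bm a}$. Define
\[
h_a(\x):=F(a)+20t_1+t_2-40\scal{\tb_a}{\bm z}-21\scal{\cb_{\mu_a}}{\bm p}+21\varphi_a(\x).
\]
On each segment of $Y$, this function agrees with the affine function~\eqref{eq:A} of the corresponding bundle.

\textbf{Part 2} \emph{(One bundle).} Let $\beta$ be a radial cutoff that equals $1$ for $\norm{\x}\leq1/4$ and $0$ for $\norm{\x}\geq1/2$, with gradient and Hessian bounded by $C$. Set
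\[
f_{a,\mu}:=A_{a,\mu}+\beta(\cdot-\hat{\bm a})(h_a-A_{a,\mu})+\beta(\cdot-\hat{\bm a}')(h_{a'}-A_{a,\mu}).
\]
Its gradient is bounded by $C$ and is $C$-Lipschitz on $\R^n$. It coincides with $h_a$ and $h_{a'}$ on the balls of radius $1/4$ around $\hat{\bm a}$ and $\hat{\bm a}'$, respectively.

Third segments have $t_1+t_2=1$, so they stay at distance at least $1/\sqrt2$ from all vertices. On the other segments, $\bb$ equals $\bb_a$ or $\bb_{a'}$. By~\eqref{eq:embed}, a point of the bundle that is within $1/2$ of a vertex is therefore either on one of the first two segments and near $\hat{\bm a}$, or on the last segment and near $\hat{\bm a}'$. Part~1 now gives $f_{a,\mu}=A_{a,\mu}$ on the bundle.

\textbf{Part 3} \emph{(Separation of bundles).} Let $\x$ and $\y$ lie on different bundles, with $\norm{\x-\y}\leq1/20$. We claim that both are at distance less than $1/4$ from a common endpoint of the two bundles. By Part~2, this holds if one of the points is within $1/8$ of a vertex.

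Suppose that neither is. Then both points have $t_1+t_2\geq1/12$, and hence $\norm{(\bm p,\bm q)}\geq1/16$ because $\ell\leq1/50$. If the two moves differ, \eqref{eq:coh} gives $\norm{\x-\y}\geq\sqrt{1-\ell^2}/16>1/20$. If the moves agree, the starting states differ, while the unit vector $\bb_{a'}-\bb_a$ is the same for both bundles. At both points,
\[
\bb=\bb_a+\frac{t_2}{t_1+t_2}(\bb_{a'}-\bb_a),
\]
where $a$ is the respective starting state. The fraction is $12$-Lipschitz on $\{t_1,t_2\geq0,\ t_1+t_2\geq1/12\}$. By~\eqref{eq:embed}, $\norm{\x-\y}\geq1/\sqrt2-12\norm{\x-\y}$, so again $\norm{\x-\y}>1/20$. This proves the claim.

\textbf{Part 4} \emph{(Gluing).} Assign to each point of the bundle $(a,\mu)$ the value and gradient of $f_{a,\mu}$. By Parts~2 and~3, this assignment is well defined on $\X$. Moreover, at any two points within distance $1/20$ it comes from a single function with $C$-Lipschitz gradient, so~\eqref{eq:W} holds for such pairs.

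For arbitrary points $\x$ and $\y$ on bundles that start at $a$ and $\tilde a$, Lemma~\ref{lem:disc}(i) and~\eqref{eq:embed} bound the difference of the assigned values by
\[
16\norm{a-\tilde a}_1+C\leq32\norm{\bb_a-\bb_{\tilde a}}^2+C\leq C(1+\norm{\x-\y}^2).
\]
Since the assigned gradients are bounded by $C$, \eqref{eq:W} also holds with an absolute constant when $\norm{\x-\y}>1/20$. A second application of the extension theorem completes the proof.
\end{proof}

\end{document}
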